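# The Cost of Coordinatewise Gaussianization in Testing Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that not knowing the marginal distributions of the conditioning variables can cost a power of the sample size $n$ in testing conditional independence, whatever test is used. The two vectors under test have dimensions $p$ and $q$. The conditioning vector has fixed dimension $m\ge2$ and an arbitrary copula, and all margins are continuous. After coordinatewise Gaussianization, we assume that the responses are conditionally sub-Gaussian. We also assume that each regression function is a sum of a fixed number of bounded $\vartheta$-Hölder ridge functions, $0<\vartheta\le1$, with index coefficients bounded by $R\ge1$. If $R$ and $\log(2pq)$ are at most $n^{\varkappa}$ for some $\varkappa<1$, the minimax separation rate for the largest residual covariance is, up to constants,
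$$\sqrt{\log(2pq)/n}+(R/n)^{6\vartheta/(4\vartheta+3)}.$$
For fixed $(p,q,R)$, testing at the rate $n^{-1/2}$ is therefore possible if and only if $\vartheta\ge3/8$. With known margins it is possible for every $\vartheta>1/4$. The lower bound needs only one unknown margin, and holds when the index vector and the copula of the conditioning vector are known. The upper bound is attained by a rank test based on an exhaustive search.

## 1 Introduction

Suppose we observe $n$ independent copies of $(\mathbf X,\mathbf Y,\mathbf Z)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^m$ and wish to test
$$\mathbb H_0:\ \mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z.\tag{1}$$
Chang, Du, He and Yao (2025) transform every coordinate to the standard normal law, which gives vectors $(\mathbf U,\mathbf V,\mathbf W)$. They assume that the regressions of $\mathbf U$ and $\mathbf V$ on $\mathbf W$ follow the hierarchical interaction model of Bauer and Kohler (2019), and they reject when some covariance between residuals is large. The transformations are estimated by empirical distribution functions, and a Lipschitz bound on the regression functions controls the resulting error. For models of order one with smoothness one, their Theorem 4 detects covariances of order $n^{-\kappa/2}\log^{1/2}(pq)$, where $\kappa<4/5$.

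We determine how far this rate and this smoothness requirement can be improved for sums of ridge functions. These include the models of order one and level at most one, such as single-index, additive and projection pursuit models. Under the conditions in the abstract, which are stated precisely in Sections 2 and 4, the findings are as follows.

(a) For bounded index vectors, the rate improves to $\{\log(2pq)/n\}^{1/2}$, and Hölder smoothness $3/8$ suffices.

(b) For fixed $p$ and $q$, no test attains this rate below smoothness $3/8$. We find the exact minimax rate there.

(c) The unknown margins cause the loss. If the margins of $\mathbf Z$ are given, any smoothness above $1/4$ suffices. There is also a polynomial gap for Lipschitz links when the index vectors are large.

The exponent has a simple heuristic explanation. Consider a function of $W_1+W_2$ that oscillates at frequency $N\gg n^{1/2}$. The error in the normal scores of $Z_1$ resembles a Brownian path divided by $n^{1/2}$, so it drifts by one wavelength over a distance $n/N^2$. The data thus split into $M=N^2/n$ strips, each with an unknown phase. We prove that the problem is then as hard as one with $NM$ free coefficients, whose detection threshold is $(NM)^{1/2}/n=(N/n)^{3/2}$. Equating this with the squared amplitude $(R/N)^{2\vartheta}$ gives the rate.

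Earlier theory for Gaussianization points the other way. Klaassen and Wellner (1997) prove that the normal-score correlation is efficient in the bivariate Gaussian copula model, and Mai, He and Zou (2023) prove uniform consistency of the scores in high dimensions. Zhao (2026) shows that, under a Gaussian copula, the normal-score correlation matrix is entrywise within $O\{(\log p+\log\log n)/n\}$ of the oracle that knows the margins. For estimating these correlations, unknown margins do not change the rate.

Shah and Peters (2020) show that (1) cannot be tested without assumptions, and propose the residual covariance test. Neykov, Balakrishnan and Wasserman (2021) obtain minimax rates for separation in total variation. The work closest to ours concerns quadratic functionals and the expected conditional covariance. In one dimension the critical smoothness for these problems is $1/4$; see Bickel and Ritov (1988), Wang, Brown, Cai and Levine (2008), and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). There the argument of the unknown function is observed. Mammen, Rothe and Schienle (2012) analyse smooth regression on estimated covariates. Gu, Yin, Cai and Fan (2026) and Hu and Simchi-Levi (2026) give optimal rates for partially linear models with black-box learners, in the worst case over nuisance classes. We know of no earlier result that gives the rate above, or that shows a polynomial loss from unknown margins in this model.

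Section 2 sets out the model, and Section 3 describes the test. Section 4 states the results. All proofs are in the appendices.

*Notation.* Write $[n]=\{1,\ldots,n\}$ and $d=pq$. For vectors, $|\cdot|_r$ is the $L_r$-norm. For matrices, $|\cdot|_\infty$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ are the largest absolute entry, the operator norm and the Frobenius norm. The standard normal distribution function and density are $\Phi$ and $\varphi$. Positive constants $C,c$, and those implicit in $\lesssim$, may depend on the fixed parameters but not on $(n,p,q,R)$.

## 2 Coordinatewise Gaussianization and the Model

All marginal distribution functions are assumed continuous. Put $W_l=\Phi^{-1}\{F_{Z_l}(Z_l)\}$, and define $U_j$ from $X_j$ and $V_k$ from $Y_k$ likewise. Write
$$U_j=f_j(\mathbf W)+\varepsilon_j,\qquad V_k=g_k(\mathbf W)+\delta_k,\qquad \boldsymbol\Omega=\mathbb E(\boldsymbol\varepsilon\boldsymbol\delta^\top),$$
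where $f_j(\mathbf W)=\mathbb E(U_j\mid\mathbf W)$ and $g_k(\mathbf W)=\mathbb E(V_k\mid\mathbf W)$. Under (1), $\boldsymbol\Omega=\mathbf 0$.

Let $\mathcal H$ be the set of functions $h:\mathbb R\to[-C_0,C_0]$ with $|h(s)-h(t)|\le C_0|s-t|^\vartheta$ for all $s,t$.

**Condition 1.** Each $f_j$ and each $g_k$ has the form $\sum_{a=1}^Kh_a(\boldsymbol\phi_a^\top\mathbf W)$ with $h_a\in\mathcal H$ and $|\boldsymbol\phi_a|_\infty\le R$. The links and index vectors are unknown and may differ between responses.

**Condition 2.** Almost surely, $\mathbb E\{\exp(U_j^2/\sigma^2)\mid\mathbf W\}\le2$ and $\mathbb E\{\exp(V_k^2/\sigma^2)\mid\mathbf W\}\le2$ for all $j,k$.

Let $\mathcal P$ be the class of laws satisfying both conditions. No moments of $(\mathbf X,\mathbf Y,\mathbf Z)$ are required, the copula of $\mathbf Z$ is unrestricted, and the errors may be heteroscedastic. For a test $T$ with values in $[0,1]$, define
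$${\rm Err}(T,\rho)=\sup_{P\in\mathcal P:\ \mathbb H_0\text{ holds}}\mathbb E_PT+\sup_{P\in\mathcal P:\ |\boldsymbol\Omega|_\infty\ge\rho}\mathbb E_P(1-T).$$
Throughout, set
$$\beta=\frac{6\vartheta}{4\vartheta+3},\qquad \tau=\frac Rn,\qquad \rho_n=\sqrt{\frac{\log(2d)}n}+\tau^\beta .$$

## 3 Testing for Conditional Independence

The test searches over a list of plausible values for the Gaussianized covariates. For each candidate it computes a residual sum of squares corrected for heteroscedasticity.

### 3.1 Candidate Scores

Let ${\rm rk}_{i,l}$ be the rank of $Z_{i,l}$ among $Z_{1,l},\ldots,Z_{n,l}$. Extreme order statistics are more variable, so we stratify the sample by
$$D_i=\min_{l\in[m]}\min({\rm rk}_{i,l},\,n+1-{\rm rk}_{i,l}).$$
Put $\nu_s=2^{-s}n$, and let $\bar s$ be the largest $s$ with $\nu_s\ge n\tau^\beta$. For $s\in[\bar s]$, let
$$I_s=\{i:\nu_s\le D_i<2\nu_s\},\qquad w_s=(R/\nu_s)^{3/(4\vartheta+3)}.$$
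Let $I_0$ contain the remaining observations. Then $|I_s|\le4m\nu_s$ and $|I_0|\le4mn\tau^\beta$.

Lemma 3 in Appendix B constructs a finite nonrandom list of guesses for the vector of normal order statistics. Denote by $\mathcal X_s$ the list with parameters $(\nu,\eta,B)=(\nu_s,w_s/R,B_0s^2)$, where $B_0$ is a large constant. Choosing one vector $\tilde{\mathbf x}^{(l)}\in\mathcal X_s$ for each $l\in[m]$ gives candidate covariates $\tilde W_{i,l}=\tilde x^{(l)}_{{\rm rk}_{i,l}}$ for $i\in I_s$.

### 3.2 Residual Matrices with Unit Diagonal

The inputs are a set $I\subset[n]$, points $\tilde{\mathbf W}_i$ for $i\in I$, a width $w\in[1/n,1]$, an integer $J\ge2$, and vectors $\tilde{\boldsymbol\phi}_1,\ldots,\tilde{\boldsymbol\phi}_{2K}$ in the grid $n^{-2}\mathbb Z^m\cap[-R,R]^m$.

Put $w^{(r)}=w^{(J-r)/(J-1)}$ for $r\in[J]$. For $r<J$, let $\mathcal S_r\subset\mathbb R^I$ be spanned by the indicators of the sets
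$$\{i\in I:\lfloor\tilde{\boldsymbol\phi}_a^\top\tilde{\mathbf W}_i/w^{(r)}\rfloor=z\},\qquad a\in[2K],\ z\in\mathbb Z.$$
Let $\mathcal S_J=\{\mathbf 0\}$.

Define random sets $I=I^{(1)}\supset I^{(2)}\supset\cdots$ as follows. Given $I^{(r)}$, let $\mathbf D_r$ be the coordinate projection onto $I^{(r)}$, and let $\mathbf P_r$ be the orthogonal projection onto $\mathbf D_r\mathcal S_r$. Retain each $i\in I^{(r)}$ in $I^{(r+1)}$ independently with probability $(\mathbf P_r)_{ii}$. Averaging over this auxiliary randomness only, set
$$\mathbf A=\sum_{r=1}^J\mathbb E(\mathbf D_r-\mathbf P_r).\tag{2}$$
In this way observations with high leverage are passed on to a coarser fit.

### 3.3 Test Statistic

Take $J=1+\lceil1/\gamma_0\rceil$ with $\gamma_0=\vartheta(1-\varkappa)/49$, where $\varkappa$ is given in Condition 3 below. Let $\mathcal A_s$ contain the matrices (2) with $(I,w)=(I_s,w_s)$, for all candidate covariates and all grid vectors. Let $\mathcal A_0$ contain only the identity on $I_0$.

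Let $\hat{\mathbf U}_j,\hat{\mathbf V}_k\in\mathbb R^n$ be the normal scores $\Phi^{-1}\{\text{rank}/(n+1)\}$ of the observations on $X_j$ and $Y_k$. Define
$$\mathcal R(\mathbf y)=\sum_{s=0}^{\bar s}\min_{\mathbf A\in\mathcal A_s}\mathbf y_{I_s}^\top\mathbf A\mathbf y_{I_s},\qquad 
\hat\Omega_{jk}=\frac{\mathcal R(\hat{\mathbf U}_j+\hat{\mathbf V}_k)-\mathcal R(\hat{\mathbf U}_j-\hat{\mathbf V}_k)}{4n}.$$
We reject for large $|\hat{\boldsymbol\Omega}|_\infty$. The statistic depends only on the coordinatewise ranks.

**Remark 1.** Prescribing the diagonal of a quadratic form to remove heteroscedastic bias goes back to Rao (1970); see also Kline, Saggio and Sølvsten (2020). Construction (2) does so without any bound on the leverages. Estimating a quadratic functional by selection among models follows Laurent and Massart (2000).

## 4 Theoretical Analysis

**Condition 3.** The parameters $m\ge2$, $K\ge1$, $C_0>0$, $\sigma\ge2$, $\vartheta\in(0,1]$ and $\varkappa\in(0,1)$ are fixed. Moreover, $1\le R\le n^\varkappa$ and $\log(2d)\le n^\varkappa$.

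### 4.1 Lower Bound

Theorem 1 applies to all tests, whether or not they are based on ranks.

**Theorem 1.** *Let Condition 3 hold. For every $\alpha\in(0,1)$ there is $c>0$ such that, for all large $n$,*
$$\inf_T{\rm Err}(T,c\rho_n)\ge1-\alpha.$$
*This remains true on the subclass of $\mathcal P$ in which:*

- *$\mathbf W\sim\mathcal N(\mathbf 0,\mathbf I_m)$;*
- *every regression function has the form $h\{R(W_1+W_2)\}$ with $h\in\mathcal H$;*
- *every observed coordinate except $Z_1$ is standard normal;*
- *$Z_1$ has a density on $[0,1]$ that is uniformly within $1/\log n$ of $1$.*

### 4.2 Upper Bound

Theorem 2 shows that the lower bound is attained, with no logarithmic loss.

**Theorem 2.** *Let Condition 3 hold. For every $\alpha\in(0,1)$ there are $B_0$ and $C$ such that, for all large $n$,*
$$\sup_{P\in\mathcal P}\mathbb P\big(|\hat{\boldsymbol\Omega}-\boldsymbol\Omega|_\infty>C\rho_n\big)\le\alpha/2.$$
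*Hence the test $T=\mathbf 1(|\hat{\boldsymbol\Omega}|_\infty>C\rho_n)$ satisfies ${\rm Err}(T,3C\rho_n)\le\alpha$.*

### 4.3 Comparison with Known Margins

**Theorem 3.** *Let Condition 3 hold, and suppose the margins of $\mathbf Z$ are known. For every $\gamma>0$ there is an estimator for which the conclusions of Theorem 2 hold with $\rho_n$ replaced by*
$$\sqrt{\log(2d)/n}+n^\gamma(R/n)^{\min(2\vartheta,1)}.$$

Note that $\beta<\min(2\vartheta,1)$ for every $\vartheta\in(0,1]$. For fixed $p$ and $q$, the three theorems give the following conditions for testing at the rate $n^{-1/2}$.

| Setting | Unknown margins (necessary and sufficient) | Known margins (sufficient) |
|---|---|---|
| $R$ fixed | $\vartheta\ge3/8$ | $\vartheta>1/4$ |
| Lipschitz links, $R=n^a$ | $a\le5/12$ | $a<1/2$ |

For example, if $\vartheta=1/3$ and $R=1$, the optimal rate is $n^{-6/13}$, while $n^{-1/2}$ is attainable with known margins.

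**Remark 2.** Without Condition 2, Theorem 2 holds with $\rho_n$ multiplied by $\log(2nd)$; see Section B.1. The exponent is therefore unchanged when $p$ and $q$ grow polynomially.

**Remark 3.** The test in Section 3 serves to establish the optimal rate. It uses the model parameters, its critical value is conservative, and we do not claim that it can be computed in polynomial time. The test of Chang et al. (2025) has asymptotically exact size, and their theory also covers models of higher order and level and slowly growing $m$.

## A Proof of Theorem 1

We use mixtures and the second moment method, as in Ingster and Suslina (2003). It suffices to treat the two terms of $\rho_n$ separately.

The first term is standard. Let $P_0$ make all coordinates independent, with $Z_1$ uniform on $[0,1]$ and the others standard normal. Let $P_{jk}$ have density $1+t\,{\rm sgn}(x_j){\rm sgn}(y_k)$ with respect to $P_0$. It has the same margins, zero regression functions and $\Omega_{jk}=2t/\pi$. Take $t^2=c\log(2d)/n$ with $c<1$. The $\chi^2$-divergence of $d^{-1}\sum_{j,k}P_{jk}^n$ from $P_0^n$ is
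$$\{(1+t^2)^n-1\}/d\le\{(2d)^c-1\}/d\le2c.$$
This proves the bound for the first term when $c$ is small. From now on we may assume $\tau^\beta\ge n^{-1/2}$.

### A.1 The Two Mixtures

Put
$$w=\tau^{3/(4\vartheta+3)},\qquad N=R/w,\qquad M=\lceil N^2/n\rceil,\qquad \bar n=n/M.$$
Then
$$w^{2\vartheta}=\tau^\beta=(N/n)^{3/2}.\tag{A.1}$$
Hence $n^{2/3}\le N\le n^{1-c}$, $M\le2N^2/n$, and $\bar n\ge n^c$ for large $n$.

**The margin.** Draw $\boldsymbol\omega=(\omega_1,\ldots,\omega_M)$ from the Dirichlet law with all parameters equal to $\bar n$. Give $Z_1$ the density $M\omega_b$ on the $b$-th cell $[(b-1)/M,b/M)$, and let $F_{\boldsymbol\omega}$ be its distribution function. Let $Z_2,\ldots,Z_m$ be independent standard normal variables, independent of $Z_1$. Given $\boldsymbol\omega$, we have $W_1=\Phi^{-1}\{F_{\boldsymbol\omega}(Z_1)\}$ and $\mathbf W\sim\mathcal N(\mathbf 0,\mathbf I_m)$.

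Let $n_b$ be the number of observations $Z_{i,1}$ in cell $b$, and define
$$\mathcal G=\Big\{\max_b|M\omega_b-1|\le1/\log n\Big\},\qquad\mathcal D=\Big\{\max_bn_b\le3\bar n\Big\}.$$
Since $\bar n\ge n^c$, Chernoff bounds for gamma and binomial variables give $\mathbb P(\mathcal G\cap\mathcal D)\to1$.

**The link.** Let $\psi$ be the Meyer wavelet (Meyer, 1992). It is a real Schwartz function, its integer translates are orthonormal, and its Fourier transform vanishes on $[-1,1]$. Draw independent uniform signs $\zeta_a$, $1\le a\le N$, independently of $\boldsymbol\omega$. Put
$$H(t)=\sum_{1\le a\le N}\zeta_a\psi(Nt-a),\qquad\lambda=c_0w^\vartheta,$$
where $c_0$ is a small constant. Uniformly in the signs, $|H|\le C$ and $|H'|\le CN$.

Let $\varphi_2$ be the $\mathcal N(0,2)$ density and $\bar H=\int H\varphi_2$. Fourier inversion gives $|\bar H|\le CNe^{-N^2}$. Moreover,
$$\int H^2\varphi_2=\frac1N\sum_{a,a'}\zeta_a\zeta_{a'}\int\psi(t-a)\psi(t-a')\varphi_2(t/N)\,{\rm d}t=\frac1N\sum_a\varphi_2(a/N)+O(N^{-1}).$$
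For the last step, replace $\varphi_2(t/N)$ by $\varphi_2(a/N)$, with error at most $C|t-a|/N$, and use orthonormality and the decay of $\psi$. Thus $\int(H-\bar H)^2\varphi_2\ge c$ for all signs.

**The responses.** Under the null, all coordinates of $(\mathbf X,\mathbf Y)$ are independent standard normal variables, independent of $\mathbf Z$. Under the alternative we change only the conditional density of $(X_1,Y_1)$, which becomes
$$\varphi(x)\varphi(y)\big[1+f(\mathbf W)\{{\rm sgn}(x)+{\rm sgn}(y)\}\big],\qquad f(\mathbf W)=\lambda\{H(W_1+W_2)-\bar H\}.\tag{A.2}$$
Since $\mathbb Ef(\mathbf W)=0$, both margins remain standard normal. Both regression functions equal $(2/\pi)^{1/2}f$, and $\mathbb E(X_1Y_1\mid\mathbf W)=0$. Therefore
$$|\Omega_{11}|=(2/\pi)\,\mathbb Ef(\mathbf W)^2\ge c\,c_0^2\,\tau^\beta.\tag{A.3}$$

As a function of $R(W_1+W_2)$, $f$ is bounded by $C\lambda$ and has derivative bounded by $C\lambda/w$. Its $\vartheta$-Hölder constant is thus at most $Cc_0$, and Condition 1 holds for small $c_0$. Given $\mathbf W$, the absolute value of every response is half-normal, so Condition 2 holds. On $\mathcal G$, all these laws belong to the subclass in Theorem 1.

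Let $Q_0$ and $Q_1$ be the null and alternative laws of the sample, averaged over $(\boldsymbol\omega,\boldsymbol\zeta)$. Deleting $\bar H$ from (A.2) changes $Q_1$ by at most $Cn|\bar H|=o(1)$ in total variation, so we delete it below.

### A.2 The Second Moment

Condition on $\mathcal Z=(Z_{1,1},\ldots,Z_{n,1})$. The posterior law of $\boldsymbol\omega$ is Dirichlet with parameters $\bar n+n_b$, which lie in $[\bar n,4\bar n]$ on $\mathcal D$. Let $\boldsymbol\omega,\boldsymbol\omega'$ be independent posterior draws, with corresponding events $\mathcal G,\mathcal G'$. Put
$$x_i=\Phi^{-1}\{F_{\boldsymbol\omega}(Z_{i,1})\},\qquad x_i'=\Phi^{-1}\{F_{\boldsymbol\omega'}(Z_{i,1})\}.$$
Define matrices indexed by $1\le a,a'\le N$ through
$$\boldsymbol\Gamma(x,x')_{aa'}=\int\psi\{N(x+y)-a\}\,\psi\{N(x'+y)-a'\}\,\varphi(y)\,{\rm d}y,\qquad\mathbf G=\sum_{i=1}^n\boldsymbol\Gamma(x_i,x_i').$$
The next proposition is the main step. It is proved in Section A.3.

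**Proposition 1.** *We always have $\|\mathbf G\|_{\rm op}\le n/N$. There is an absolute constant $c_1>0$ such that, on $\mathcal D$ and for large $n$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G\cap\mathcal G'}\exp\{c_1(N/n)^3\|\mathbf G\|_{\rm F}^2\}\,\big|\,\mathcal Z\big]\le2.$$

The covariates have the same law under $Q_0$ and $Q_1$. The likelihood ratio is therefore
$$L=\mathbb E_{\boldsymbol\omega,\boldsymbol\zeta\mid\mathcal Z}\prod_{i=1}^n\big[1+\lambda H(x_i+Z_{i,2})\{{\rm sgn}(X_{i,1})+{\rm sgn}(Y_{i,1})\}\big].$$
Define $\tilde L$ by inserting $\mathbf 1_{\mathcal G\cap\mathcal D}$ inside this expectation. Then $\tilde L\le L$ and $\mathbb E_{Q_0}\tilde L\to1$.

Integrate $\tilde L^2$ first over the responses and then over the independent normal variables $Z_{i,2}$. On $\mathcal D$ this gives
$$\mathbb E_{Q_0}(\tilde L^2\mid\mathcal Z)=\mathbb E\Big[\mathbf 1_{\mathcal G\cap\mathcal G'}\prod_i\{1+2\lambda^2\boldsymbol\zeta^\top\boldsymbol\Gamma(x_i,x_i')\boldsymbol\zeta'\}\,\Big|\,\mathcal Z\Big]\le\mathbb E\big[\mathbf 1_{\mathcal G\cap\mathcal G'}e^{2\lambda^2\boldsymbol\zeta^\top\mathbf G\boldsymbol\zeta'}\,\big|\,\mathcal Z\big],$$
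where $\boldsymbol\zeta'$ is an independent copy of $\boldsymbol\zeta$.

By (A.1), $\|2\lambda^2\mathbf G\|_{\rm op}\le2c_0^2(N/n)^{1/2}\to0$. Inequality 3 in Appendix C then bounds the expectation over the signs by $\exp\{4c_0^4(N/n)^3\|\mathbf G\|_{\rm F}^2\}$. If $4c_0^4\le c_1$, Proposition 1 and Jensen's inequality give $\mathbb E_{Q_0}\tilde L^2\le2^{4c_0^4/c_1}$. Hence
$$\mathbb E_{Q_0}|L-1|\le\big(2^{4c_0^4/c_1}-1\big)^{1/2}+o(1).$$
For small $c_0$ and large $n$, the total variation distance between the two mixtures is below $\alpha/2$. Since $\mathbb P(\mathcal G)\to1$, (A.3) now yields Theorem 1. $\Box$

### A.3 Proof of Proposition 1

We need two lemmas, which are proved in Appendix D. The Fisher information of an absolutely continuous density $\varrho$ means $\int(\varrho')^2/\varrho$.

**Lemma 1.** *For all $x,x'$, we have $\|\boldsymbol\Gamma(x,x')\|_{\rm op}\le N^{-1}$ and $\|\boldsymbol\Gamma(x,x')\|_{\rm F}\le N^{-1/2}$. If $x,x'$ are independent random variables whose densities have Fisher information at most $\mathcal I$, then*
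$$\|\mathbb E\boldsymbol\Gamma(x,x')\|_{\rm F}\le CN^{-1/2}(\mathcal I/N^2)^{5/4}.$$

In the rest of this section all probabilities are conditional on $\mathcal Z$, and $\mathcal D$ holds. Write $S_j=\sum_{b>j}\omega_b$, and define $S_j'$ likewise.

**Lemma 2.** *Suppose $Z_{i,1}$ lies in cell $b$, where $j\ge0$ and $j+2\le b\le M-1$. If $S_j\ge(M-j)/(20M)$, the conditional law of $x_i$ given $\omega_1,\ldots,\omega_j$ has Fisher information at most $CN^2/(b-j)$.*

We use a martingale decomposition in the manner of Gordin (1969). Let $\mathcal F_j=\sigma(\omega_b,\omega_b':b\le j)$. Let $\mathbf G_b$ be the part of the sum $\mathbf G$ that comes from cell $b$. It is $\mathcal F_b$-measurable, and $\|\mathbf G_b\|_{\rm F}\le3u$, where $u=\bar nN^{-1/2}$. The bound on $\|\mathbf G\|_{\rm op}$ follows directly from Lemma 1.

Define
$$\mathcal E_j=\Big\{\min(S_j,S_j')\ge\frac{M-j}{20M}\Big\},\qquad\mathcal E_j^+=\Big\{\min(S_j,S_j')\ge\frac{M-j}{2M}\Big\}.$$
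The two posterior draws remain independent given $\mathcal F_j$. On $\mathcal E_j$, Lemmas 1 and 2 therefore imply
$$\|\mathbb E(\mathbf G_b\mid\mathcal F_j)\|_{\rm F}\le Cu\,(1+b-j)^{-5/4},\qquad \max(j,1)\le b\le M-1.\tag{A.4}$$
For $b\le j+1$ this is just the bound on $\|\mathbf G_b\|_{\rm F}$.

For $0\le j<M$, let $\mathbf K_j=\mathbb E(\sum_{b<M}\mathbf G_b\mid\mathcal F_j)$. For $1\le j<M$, let
$$\mathbf J_j=(\mathbf K_j-\mathbf K_{j-1})\,\mathbf 1(\mathcal E_{j-1}^+\cap\mathcal E_j).$$
Only cells $b\ge j$ contribute to $\mathbf K_j-\mathbf K_{j-1}$. Since the bounds in (A.4) are summable in $b$, we get $\|\mathbf K_0\|_{\rm F}\le Cu$ and $\|\mathbf J_j\|_{\rm F}\le Cu$.

The truncation has a negligible effect on the conditional means. On $\mathcal E_{j-1}^+$, the event $\mathcal E_j$ can fail only if $S_j/S_{j-1}$ or $S_j'/S_{j-1}'$ is below $1/10$. Each ratio is independent of $\mathcal F_{j-1}$. It has a beta law with first parameter at least $\bar n$ and second parameter at most $4\bar n$. By gamma tail bounds, the failure probability is at most $Ce^{-c\bar n}$. Since $\|\mathbf K_j\|_{\rm F}\le nN^{-1/2}$ always,
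$$\sum_j\|\mathbb E(\mathbf J_j\mid\mathcal F_{j-1})\|_{\rm F}\le CMnN^{-1/2}e^{-c\bar n}\le u$$
for large $n$.

On $\mathcal G\cap\mathcal G'$ every $\mathcal E_j^+$ holds, so $\mathbf G=\mathbf K_0+\mathbf G_M+\sum_j\mathbf J_j$. On this event,
$$\|\mathbf G\|_{\rm F}\le Cu+\Big\|\sum_j\{\mathbf J_j-\mathbb E(\mathbf J_j\mid\mathcal F_{j-1})\}\Big\|_{\rm F}.$$
By Inequality 1, the last norm exceeds $t$ with probability at most $2\exp\{-ct^2/(Mu^2)\}$. Finally,
$$Mu^2=\frac{n^2}{MN}\le\Big(\frac nN\Big)^3.$$
Integrating the tail bound proves the proposition. $\Box$

## B Proofs of Theorems 2 and 3

We need Lemmas 3–6, which are proved in Appendix D.

**Lemma 3.** *Let $x_1<\cdots<x_n$ be the order statistics of a standard normal sample. Let $\nu\in[1,n/2]$, $\eta>0$, $B\ge1$ and $b=B\log(en/\nu)$. There is a nonempty nonrandom set $\mathcal X\subset[-b,b]^n$ with*
$$\log|\mathcal X|\le CB\{1+(\nu\eta^2)^{-1}\}$$
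*and the following property. With probability at least $1-C/B$, some $\tilde{\mathbf x}\in\mathcal X$ satisfies*
$$\sum_{i\in S}(x_i-\tilde x_i)^2\le C\eta^2\{|S|\log^2(Bn/\nu)+\nu\}$$
*for every $S\subset\{i:\nu\le i\le n+1-\nu\}$. Here $C$ is an absolute constant.*

**Lemma 4.** *In Section 3.2, suppose $|\tilde{\mathbf W}_i|_\infty\le b$ for all $i\in I$, where $b\ge1$. Then $\mathbf A$ has unit diagonal, $\mathbf 0\preceq\mathbf A\preceq J\mathbf I$ and $\|\mathbf A-\mathbf I\|_{\rm F}^2\le CbR/w$. If $\tilde\mu_i=\sum_{a\le2K}h_a(\tilde{\boldsymbol\phi}_a^\top\tilde{\mathbf W}_i)$ with $h_a\in\mathcal H$, then*
$$\tilde{\boldsymbol\mu}^\top\mathbf A\tilde{\boldsymbol\mu}\le C\big\{|I|w^{2\vartheta}+b\,n^{1/(J-1)}R\max(w^{2\vartheta-1},1)\big\}.$$
*Here $C$ may depend on $J$.*

**Lemma 5.** *Let $\mathcal A$ be a finite nonrandom family of symmetric matrices with unit diagonal, $\mathbf 0\preceq\mathbf A\preceq J\mathbf I$ and $\|\mathbf A-\mathbf I\|_{\rm F}^2\le\Lambda$. Let $\boldsymbol\mu$ be nonrandom. Let $\boldsymbol\xi$ have independent centered coordinates with $\mathbb E\exp(\xi_i^2/\bar\sigma^2)\le2$, where $\bar\sigma\ge1$. For $t\ge1$ put $\ell=t+\log|\mathcal A|$. With probability at least $1-6e^{-t}$, for every vector $\mathbf e$ and $\mathbf y=\boldsymbol\mu+\boldsymbol\xi+\mathbf e$,*
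$$\Big|\min_{\mathcal A}\mathbf y^\top\mathbf A\mathbf y-|\boldsymbol\xi|_2^2-2\boldsymbol\xi^\top\mathbf e\Big|\le C\bar\sigma^2\Big\{\min_{\mathcal A}\boldsymbol\mu^\top\mathbf A\boldsymbol\mu+\sqrt{\Lambda\ell}+\ell+|\mathbf e|_2^2+\sqrt\Lambda\,|\mathbf e|_2\Big\}.$$
*Here $C$ depends only on $J$.*

**Lemma 6.** *Let $\mathbf e$ be the difference between the normal scores of an $\mathcal N(\mathbf 0,\mathbf I_n)$ vector and the vector itself. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$|\mathbf e|_2^2\le C(t+\log n),\qquad|\mathbf e|_{3/2}\le Cn^{1/6}t^{1/2}.$$

### B.1 Proof of Theorem 2

For $s\in[\bar s]$, write $a\lesssim_sb$ when $a\le Cs^Cb$. Put
$$N_s=\frac R{w_s},\qquad M_s=\frac{N_s^2}{\nu_s},\qquad\Delta_s=\nu_sw_s^{2\vartheta}=2^{-s(1-\beta)}n\tau^\beta .$$
Since $\beta\le6/7$, we have $R/\nu_s\le\tau^{1-\beta}\le n^{-(1-\varkappa)/7}$. Also $N_s/\nu_s=(R/\nu_s)^{4\vartheta/(4\vartheta+3)}$ and $R/\Delta_s=(R/\nu_s)^{1-\beta}$. It follows that
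$$N_s\le n^{-\gamma_0}\nu_s,\qquad M_s\le\sqrt{N_sM_s}=\Delta_s,\qquad R\max(w_s^{2\vartheta-1},1)\le n^{-\gamma_0}\Delta_s.\tag{B.1}$$
Lemmas 3 and 4 give
$$\log|\mathcal A_s|\lesssim_sM_s+\log n,\qquad\max_{\mathcal A_s}\|\mathbf A-\mathbf I\|_{\rm F}^2\lesssim_sN_s.\tag{B.2}$$

**Approximation.** Apply Lemma 3 to each coordinate of $\mathbf W$ and each $s$. The total failure probability is at most $\sum_sCm/(B_0s^2)$, which is below $\alpha/4$ for large $B_0$. Outside this event, each stratum has candidate covariates with
$$\max_{i\in I_s}|\tilde{\mathbf W}_i|_\infty\lesssim_s1,\qquad\sum_{i\in I_s}|\mathbf W_i-\tilde{\mathbf W}_i|_2^2\lesssim_s\nu_s(w_s/R)^2.\tag{B.3}$$
Lemma 3 holds for all index sets simultaneously, so the dependence of $I_s$ on the data causes no difficulty.

Fix $(j,k)$ and a sign $\pm$. Write $\hat{\mathbf U}_j\pm\hat{\mathbf V}_k=\boldsymbol\mu+\boldsymbol\xi+\mathbf e$, where $\mu_i=(f_j\pm g_k)(\mathbf W_i)$, $\xi_i=\varepsilon_{i,j}\pm\delta_{i,k}$, and $\mathbf e$ is the error of the normal scores.

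By Condition 1, $\mu_i=\sum_{a\le2K}h_a(\boldsymbol\phi_a^\top\mathbf W_i)$. Round each $\boldsymbol\phi_a$ to the grid, and form $\tilde{\boldsymbol\mu}$ from the candidates in (B.3). Then
$$|\mu_i-\tilde\mu_i|\lesssim\big(R|\mathbf W_i-\tilde{\mathbf W}_i|_2+n^{-2}|\tilde{\mathbf W}_i|_\infty\big)^\vartheta .$$
Hölder's inequality and (B.3) give $|\boldsymbol\mu_{I_s}-\tilde{\boldsymbol\mu}|_2^2\lesssim_s\Delta_s$. For the corresponding $\mathbf A\in\mathcal A_s$, Lemma 4 and (B.1) yield
$$\boldsymbol\mu_{I_s}^\top\mathbf A\boldsymbol\mu_{I_s}\le2\tilde{\boldsymbol\mu}^\top\mathbf A\tilde{\boldsymbol\mu}+2J|\boldsymbol\mu_{I_s}-\tilde{\boldsymbol\mu}|_2^2\lesssim_s\Delta_s.\tag{B.4}$$
On $I_0$, boundedness of $\boldsymbol\mu$ gives $|\boldsymbol\mu_{I_0}|_2^2\lesssim n\tau^\beta$.

**Selection.** Let $t=\log(2d)+t_0$, where $t_0\ge1$ is a constant. Condition on $\mathbf W_1,\ldots,\mathbf W_n$, which fixes the strata and the families $\mathcal A_s$. By Condition 2, Lemma 5 applies with $\bar\sigma=C\sigma$. Apply it on $I_s$ with $t+s$ in place of $t$.

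We have $\sum_ss^C\Delta_s\lesssim n\tau^\beta$ and $\bar s\lesssim\log n$. Combining (B.1), (B.2), (B.4) and Lemma 6, we obtain, outside a further event of probability $Ce^{-t}$,
$$\big|\mathcal R(\hat{\mathbf U}_j\pm\hat{\mathbf V}_k)-|\boldsymbol\xi|_2^2-2\boldsymbol\xi^\top\mathbf e\big|\lesssim n\tau^\beta+(\log n)^C\big(\sqrt{n^{1-\gamma_0}t}+t\big)\lesssim n\tau^\beta+\sqrt{nt}.$$
The last step uses $t\lesssim n^\varkappa$.

**The remaining terms.** The $\xi_i$ are i.i.d., and $|\xi_i|\le|U_{i,j}|+|V_{i,k}|+C$. Bernstein's inequality and Gaussian concentration give, with probability at least $1-Ce^{-t}$,
$$\big||\boldsymbol\xi|_2^2-n\mathbb E\xi_1^2\big|\lesssim\sqrt{nt},\qquad|\boldsymbol\xi|_2\lesssim\sqrt n,\qquad|\boldsymbol\xi|_3\lesssim n^{1/3}+\sqrt t .$$
If $t\ge\log n$, bound $|\boldsymbol\xi^\top\mathbf e|$ by $|\boldsymbol\xi|_2|\mathbf e|_2$. Otherwise bound it by $|\boldsymbol\xi|_3|\mathbf e|_{3/2}$. In both cases Lemma 6 gives $|\boldsymbol\xi^\top\mathbf e|\lesssim\sqrt{nt}$. Hence
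$$\big|n^{-1}\mathcal R(\hat{\mathbf U}_j\pm\hat{\mathbf V}_k)-\mathbb E(\varepsilon_j\pm\delta_k)^2\big|\lesssim\rho_n .$$
Take a union bound over the $2d$ choices of $(j,k,\pm)$, with $t_0$ so large that $Ce^{-t_0}\le\alpha/4$. Subtracting the two signs proves the theorem. $\Box$

To justify Remark 2, note that Condition 2 entered only through Lemma 5. By Markov's inequality, with probability tending to one, $\mathbb E\{\exp(U_{i,j}^2/4)\mid\mathbf W_i\}\le(2nd)^2$ for all $i,j$, and the same holds for $V_{i,k}$. On this event, Jensen's inequality shows that Lemma 5 applies with $\bar\sigma^2=C\log(2nd)$.

### B.2 Proof of Theorem 3

Now the $\mathbf W_i$ are observed, and $\max_i|\mathbf W_i|_\infty\le\log n$ with probability tending to one. Let $\gamma_1=\min(\gamma/3,1-\varkappa)$. Use the single stratum $I=[n]$ with
$$\tilde{\mathbf W}_i=\mathbf W_i,\qquad w=n^{\gamma_1}\tau,\qquad J=1+\lceil1/\gamma_1\rceil,$$
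and search only over the grid vectors. Then $\log|\mathcal A|\lesssim\log n$. Lemma 4 and the rounding argument above give
$$\max_{\mathcal A}\|\mathbf A-\mathbf I\|_{\rm F}^2\lesssim n^{1-\gamma_1}\log n,\qquad\min_{\mathcal A}\boldsymbol\mu^\top\mathbf A\boldsymbol\mu\lesssim n^{1+3\gamma_1}\tau^{\min(2\vartheta,1)}.$$
The last two steps of Section B.1 complete the proof. $\Box$

## C Inequalities Used in the Proofs

**Inequality 1** (Pinelis, 1994, Theorem 3.5). *Let $\mathbf d_j$ be martingale differences in a Euclidean space, with $\|\mathbf d_j\|\le b_j$ for constants $b_j$. Then*
$$\mathbb P\Big(\Big\|\sum_j\mathbf d_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_jb_j^2}\Big).$$

**Inequality 2** (Hanson–Wright; Rudelson and Vershynin, 2013, Theorem 1.1). *Let $\boldsymbol\xi$ be as in Lemma 5 and let $\mathbf B$ be nonrandom. With probability at least $1-2e^{-t}$,*
$$|\boldsymbol\xi^\top\mathbf B\boldsymbol\xi-\mathbb E\boldsymbol\xi^\top\mathbf B\boldsymbol\xi|\le C\bar\sigma^2\big(\|\mathbf B\|_{\rm F}\sqrt t+\|\mathbf B\|_{\rm op}\,t\big).$$

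**Inequality 3.** *Let $\boldsymbol\zeta,\boldsymbol\zeta'$ be independent vectors of independent uniform signs. If $\|\mathbf B\|_{\rm op}^2\le1/2$, then $\mathbb E\exp(\boldsymbol\zeta^\top\mathbf B\boldsymbol\zeta')\le\exp(\|\mathbf B\|_{\rm F}^2)$.*

Indeed, since $\cosh x\le e^{x^2/2}$, replacing each vector in turn by a standard normal vector can only increase the expectation. The result is $\det(\mathbf I-\mathbf B^\top\mathbf B)^{-1/2}$, which is at most $\exp(\|\mathbf B\|_{\rm F}^2)$.

## D Proofs of the Lemmas

### D.1 Proof of Lemma 1

For $v\in L_2(\mathbb R)$, define the operator $\mathcal L_v\mathbf z=\sum_{1\le a\le N}z_av(\cdot-a)$. Its Hilbert–Schmidt norm is at most $N^{1/2}\|v\|_2$, and $\mathcal L_\psi$ is an isometry.

Let $x,x'$ be independent, possibly constant. Put $v=\mathbb E\psi(\cdot+Nx)$ and $\tilde v=\mathbb E\psi(\cdot+Nx')$. A change of variables gives
$$\mathbb E\boldsymbol\Gamma(x,x')=N^{-1}\mathcal L_v^*\,\varphi(\cdot/N)\,\mathcal L_{\tilde v},$$
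where the middle factor acts by multiplication and has norm at most one. For constant $x,x'$, both $\mathcal L_v$ and $\mathcal L_{\tilde v}$ are isometries, which proves the first two bounds. In general,
$$\|\mathbb E\boldsymbol\Gamma(x,x')\|_{\rm F}\le N^{-1/2}\|\mathcal L_v\|_{\rm op}\|\tilde v\|_2.\tag{D.1}$$

Let a density $\varrho$ have characteristic function $\chi$ and Fisher information at most $\mathcal I$. By Cauchy–Schwarz, $\|\varrho\|_\infty\le\|\varrho'\|_1\le\mathcal I^{1/2}$. Hence $\|\varrho'\|_2^2\le\|\varrho\|_\infty\mathcal I\le\mathcal I^{3/2}$, and
$$|\chi(t)|\le\mathcal I^{1/2}/|t|,\qquad\int t^2|\chi(t)|^2\,{\rm d}t\le2\pi\mathcal I^{3/2}.$$

The operator $\mathcal L_v$ is $\mathcal L_\psi$ followed by the Fourier multiplier $\chi_x(Nt)$. The Fourier transform of $\psi$ is bounded and vanishes on $[-1,1]$. Therefore
$$\|\mathcal L_v\|_{\rm op}\le\frac{\mathcal I^{1/2}}N,\qquad\|\tilde v\|_2^2\le C\int_{|t|\ge1}|\chi_{x'}(Nt)|^2\,{\rm d}t\le\frac{C\mathcal I^{3/2}}{N^3}.$$
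Substituting these into (D.1) proves the lemma. $\Box$

### D.2 Proof of Lemma 2

Let $a_1$ be the sum of the posterior parameters over cells $j+1,\ldots,b-1$, and let $a_2$ be the sum over cells $b,\ldots,M$. Then
$$a_1\ge(b-j-1)\bar n,\qquad a_1+a_2\le4(M-j)\bar n\le4n.$$

For some $\theta\in[0,1]$ determined by $Z_{i,1}$,
$$1-\Phi(x_i)=S_b+\theta\omega_b=v(1-B),\qquad B=1-\frac{S_{b-1}}{S_j},\qquad v=S_j\frac{S_b+\theta\omega_b}{S_{b-1}}.$$
By the stick-breaking representation of the Dirichlet law, the three objects $B$, $S_b/S_{b-1}$ and $(\omega_1,\ldots,\omega_j)$ are independent, and $B\sim{\rm Beta}(a_1,a_2)$. The variable $v$ is a function of the last two, and $v\ge S_jS_b/S_{b-1}$.

A ${\rm Beta}(a,a')$ variable with $a\ge4$ has negative second moment at most $C(a+a')^2/a^2$. The ratio $S_b/S_{b-1}$ has a beta law with first parameter at least $\bar n$ and second parameter at most $4\bar n$. Thus
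$$\mathbb EB^{-2}\le C(a_1+a_2)^2/a_1^2,\qquad\mathbb E(v^{-2}\mid\omega_1,\ldots,\omega_j)\le CS_j^{-2}.$$

Condition also on $v$, and write $D(y)=v-1+\Phi(y)$, so that $D(x_i)=vB$. The density of $x_i$ is
$$\varrho(y)\propto D(y)^{a_1-1}\{1-\Phi(y)\}^{a_2-1}\varphi(y)\qquad\text{on }\{D>0\}.$$
The derivative of the normal hazard rate $\varphi/(1-\Phi)$ lies in $(0,1)$. Hence
$$-(\log\varrho)''\le(a_1-1)\Big(\frac{\varphi^2}{D^2}+\frac{y\varphi}D\Big)+a_2\le\frac{2a_1}{D^2}+a_2.$$
For large $n$, both $\varrho$ and $\varrho'$ vanish at the ends of the support. The Fisher information therefore equals $-\int\varrho\,(\log\varrho)''$.

Fisher information is convex, so we may average over $v$. The resulting bound is
$$\frac{C(a_1+a_2)^2}{a_1S_j^2}+a_2\le\frac{Cn^2}{a_1}\le\frac{CnM}{b-j-1}\le\frac{CN^2}{b-j}.\qquad\Box$$

### D.3 Proof of Lemma 3

We quantize the positive and negative parts of $x_i$ separately. Put $E_i=-\log\{1-\Phi(x_i)\}$. Then $x_i^+=g(E_i)$, where $g(t)=\Phi^{-1}(1-e^{-t})$ for $t\ge\log2$ and $g(t)=0$ otherwise. The function $g$ is $(\pi/2)^{1/2}$-Lipschitz.

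By the representation of Rényi (1953), $E_i=\sum_{j\le i}\epsilon_j/(n+1-j)$ with independent standard exponential variables $\epsilon_j$. For $i\le n+1-\nu$, this gives
$$\mathbb EE_i\le\log(en/\nu),\qquad v_i:={\rm Var}(E_i)\le2/\nu .$$

Group these indices into blocks according to the value of $\lfloor v_i/\eta^2\rfloor$. There are at most $M_0=1+2/(\nu\eta^2)$ blocks. Let $i_r$ be the first index of the $r$-th block. Put $z_r=\lfloor(E_{i_r}-\mathbb EE_{i_r})/\eta\rfloor$ and $z_0=0$. By independence of the increments and Cauchy–Schwarz,
$$\mathbb E\sum_r|z_r-z_{r-1}|\le M_0+\eta^{-1}(2M_0/\nu)^{1/2}\le2M_0.$$
So $\sum_r|z_r-z_{r-1}|\le BM_0$ with probability at least $1-2/B$. The number of integer sequences with this property is at most
$$e^{BM_0}\Big(\sum_{z\in\mathbb Z}e^{-|z|}\Big)^{M_0}\le e^{2BM_0}.$$

For $i$ in block $r$, approximate $x_i^+$ by $g(\tilde E_i)$, where $\tilde E_i=\mathbb EE_i+\eta z_r$. Up to a rounding error of at most $\eta$, the difference $E_i-\tilde E_i$ is a sum $\sum_jc_j(\epsilon_j-1)$ with $\sum_jc_j^2\le\eta^2$. Since $\log\mathbb Ee^{t(\epsilon_j-1)}\le t^2$ for $|t|\le1/2$, we have $\mathbb E\exp\{|E_i-\tilde E_i|/(2\eta)\}\le C$.

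Treat $x_i^-$ for $i\ge\nu$ symmetrically, and subtract the two approximations to get $\tilde x_i$ for $\nu\le i\le n+1-\nu$. Set the other entries to zero. Let $\mathcal X$ contain all vectors obtained from two admissible integer sequences, clipped to $[-b,b]$. This set has the stated size.

Before clipping, put $y_i=|x_i-\tilde x_i|/(6\eta)$. By Cauchy–Schwarz, $\mathbb Ee^{y_i}\le C$. Markov's inequality shows that, with probability at least $1-C/B$, both integer sequences are admissible and
$$\sum_ie^{y_i}\le Bn,\qquad\max_i|x_i|\le b,$$
where $i$ ranges over $[\nu,n+1-\nu]$. The second bound involves only the two extreme indices of this range. On this event clipping does not increase the errors. Finally, sum the inequality $y_i^2\le2t^2+4e^{y_i-t}$ over $i\in S$, with $t=\log(Bn/\nu)$. $\Box$

### D.4 Proof of Lemma 4

Each $\mathbf Q_r=\mathbf D_r-\mathbf P_r$ is an orthogonal projection, so $\mathbf 0\preceq\mathbf A\preceq J\mathbf I$. By construction,
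$$\mathbb E(\mathbf Q_r)_{ii}=\mathbb P(i\in I^{(r)})-\mathbb P(i\in I^{(r+1)}).$$
Since $I^{(J+1)}$ is empty, these terms sum to one.

For $2\le r\le J$,
$$\mathbb E|I^{(r)}|=\mathbb E\,{\rm tr}\,\mathbf P_{r-1}\le\dim\mathcal S_{r-1}\le CbR/w^{(r-1)}.$$
We have $\mathbf A-\mathbf I=-\mathbf P_1+\sum_{r\ge2}\mathbb E\mathbf Q_r$, with $\|\mathbf P_1\|_{\rm F}^2\le\dim\mathcal S_1$ and $\|\mathbf Q_r\|_{\rm F}^2\le|I^{(r)}|$. The Frobenius bound follows.

Approximating each $h_a$ by a step function shows that $\tilde{\boldsymbol\mu}$ is within $C(w^{(r)})^\vartheta$ of $\mathcal S_r$ in the maximum norm. For $r=J$ this holds because the links are bounded. Hence
$$\tilde{\boldsymbol\mu}^\top\mathbf Q_r\tilde{\boldsymbol\mu}\le C|I^{(r)}|(w^{(r)})^{2\vartheta}.$$
Take expectations and sum over $r$, using $w^{(r)}/w^{(r-1)}\le n^{1/(J-1)}$ and $w\le w^{(r)}\le1$. $\Box$

### D.5 Proof of Lemma 5

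For each $\mathbf A\in\mathcal A$,
$$\mathbf y^\top\mathbf A\mathbf y-|\boldsymbol\xi|_2^2-2\boldsymbol\xi^\top\mathbf e=\boldsymbol\xi^\top(\mathbf A-\mathbf I)\boldsymbol\xi+2\mathbf e^\top(\mathbf A-\mathbf I)\boldsymbol\xi+2\boldsymbol\xi^\top\mathbf A\boldsymbol\mu+(\boldsymbol\mu+\mathbf e)^\top\mathbf A(\boldsymbol\mu+\mathbf e).$$
The first term on the right is centered, because $\mathbf A-\mathbf I$ has zero diagonal.

Apply Inequality 2 to $\mathbf A-\mathbf I$ and to its square, and apply the sub-Gaussian tail bound to $\boldsymbol\xi^\top\mathbf A\boldsymbol\mu$. With probability at least $1-6e^{-t}$, for all $\mathbf A\in\mathcal A$,
$$|\boldsymbol\xi^\top(\mathbf A-\mathbf I)\boldsymbol\xi|\le C\bar\sigma^2(\sqrt{\Lambda\ell}+\ell),\qquad|(\mathbf A-\mathbf I)\boldsymbol\xi|_2^2\le C\bar\sigma^2(\Lambda+\ell),$$
$$2|\boldsymbol\xi^\top\mathbf A\boldsymbol\mu|\le C\bar\sigma(\ell\,\boldsymbol\mu^\top\mathbf A\boldsymbol\mu)^{1/2}\le\tfrac12\boldsymbol\mu^\top\mathbf A\boldsymbol\mu+C\bar\sigma^2\ell .$$
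Also,
$$\tfrac12\boldsymbol\mu^\top\mathbf A\boldsymbol\mu-J|\mathbf e|_2^2\le(\boldsymbol\mu+\mathbf e)^\top\mathbf A(\boldsymbol\mu+\mathbf e)\le2\boldsymbol\mu^\top\mathbf A\boldsymbol\mu+2J|\mathbf e|_2^2 .$$
In the lower bound the terms in $\boldsymbol\mu^\top\mathbf A\boldsymbol\mu$ cancel, for every $\mathbf A$. For the upper bound, use the matrix that minimizes $\boldsymbol\mu^\top\mathbf A\boldsymbol\mu$. $\Box$

### D.6 Proof of Lemma 6

The concentration argument follows Zhao (2026), who proves a sharper form of the $L_2$ bound. Let $x_i$ be the order statistics and $a_i=\Phi^{-1}\{i/(n+1)\}$.

The quantile $\Phi^{-1}(u)$ is a Lipschitz function of $\log\{u/(1-u)\}$. At $u=\Phi(x_i)$, this log-odds has the law of $\log G_i-\log G'_{n+1-i}$, where $G$ and $G'$ are gamma variables with the indicated shapes. Since $\mathbb E\log^2(G_i/i)\le C/i$,
$$\mathbb E(x_i-a_i)^2\le C/\min(i,n+1-i).$$
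Hence $\mathbb E|\mathbf e|_2^2\le C\log n$ and $\mathbb E|\mathbf e|_{3/2}^{3/2}\le Cn^{1/4}$.

Sorting is a contraction in the Euclidean norm. So $|\mathbf e|_2$ and $|\mathbf e|_{3/2}$ are Lipschitz functions of the Gaussian vector, with constants $1$ and $n^{1/6}$. Gaussian concentration gives both bounds. $\Box$
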